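\documentclass[onecolumn,aps,pre,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Deff}{D_{\rm eff}}

\begin{document}

\title{R\'enyi Entropy and Ground-State Rigidity under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the size of the ground-state fidelity susceptibility $g$ for an arbitrary finite-dimensional Hamiltonian with added GOE or GUE noise, when the perturbation is an independent copy of the noise. For pure noise in dimension $D$, earlier work found the edge scale $g\sim D^{1/3}$. We prove that in general $1+g$ is of order $\Deff^{1/3}$, where $\ln\Deff$ is the R\'enyi entropy of index $3/2$ of the noise-averaged ground state. The ratio $(1+g)/\Deff^{1/3}$ is below $x$ with probability at most $Ce^{-c/x^3}$, and above $x$ with probability at most $Cx^{-(1+\beta)/2}$, where $\beta=1,2$ is the Dyson index. The constants do not depend on the Hamiltonian, the noise strength or the dimension. Neither exponent can be improved in this generality, and no other R\'enyi index works. We also determine the averaged state up to absolute constants. Applications include the Rosenzweig--Porter model, a localization threshold, and ground states that are asymptotically Page-entangled although their susceptibility is only polylogarithmic in $D$.
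\end{abstract}

\maketitle

\section{Introduction}

The lowest eigenstates of a Gaussian random matrix are uniformly distributed unit vectors, yet they respond only weakly to perturbations. In dimension $D$ their fidelity susceptibility (FS) is of order $D^{1/3}$ \cite{Altland,TM}, compared with $D$ in the bulk \cite{Sierant,Penner}. A ground state that is pinned by a deterministic Hamiltonian is more rigid still, but it is no longer random. How much randomness must a ground state give up to reach a given rigidity?

The known FS distributions describe the fully random end of this range. Telles de Miranda and Micklitz \cite{TM} obtained them at fixed energy in the Airy window, for the orthogonal ($\beta=1$) and unitary ($\beta=2$) ensembles. In the variable $x=g/D^{1/3}$, their densities contain a factor $e^{-\beta/(24x^3)}$ and decay as $x^{-(3+\beta)/2}$. Fyodorov \cite{Fyodorov} treated the related level curvature at the edge. Away from pure noise, the FS has been studied in the bulk of Rosenzweig--Porter models \cite{Skvortsov}.

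We consider the ground state of $A+\sigma W$, with $A$ deterministic and $W$ Gaussian. The edge of this ensemble is well understood under structural assumptions on $A$. These include square-root edges \cite{CP,LS1}, low-rank deformations and their critical eigenvectors \cite{Peche,BaoWang,BWZ}, and independent diagonal entries with a power-law edge \cite{LS2}. Results for general $A$ include resolvent bounds on the scale of the bulk spacing \cite{APSSS}, eigenstate thermalization estimates \cite{CEH}, and the position of the lowest level up to $O(\sigma D^{1/4}\ln^{3/4}D)$ \cite{BCSH}. The FS depends on individual gaps at the edge, whose scale varies with $A$. To our knowledge its size has not been determined for general $A$, nor related to an entropy.

Our main result is that a single number controls it. Let $\rho$ be the ground-state projector averaged over $W$, and let the perturbation be an independent copy of $\sigma W$. Then
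\begin{equation}\label{eq:law}
\E\ln(1+g)=\tfrac13 S_{3/2}(\rho)+O(1),\qquad S_q(\rho)=\frac{\ln\tr\rho^q}{1-q},
\end{equation}
with an error bounded uniformly in $A$, $\sigma$ and $D$. The two tail shapes found in Ref.~\cite{TM} hold as upper bounds for every $A$.

The proof couples one extra level to the system. The FS appears as a slope of the secular function of the enlarged matrix. Since that function is convex, estimates on the lowest energy give estimates on the FS, provided they hold for every $A$ and hence for the enlarged matrix too.

Section~\ref{sec:def} defines the model and states the results, and Sec.~\ref{sec:proof} derives them. Section~\ref{sec:ex} gives examples and shows in what sense the results are optimal. Section~\ref{sec:concl} concludes. Three auxiliary estimates are proved in the appendices.

\section{Fidelity susceptibility and effective dimension}\label{sec:def}

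Let $A$ be a fixed matrix of dimension $D\ge2$, real symmetric for $\beta=1$ and Hermitian for $\beta=2$. Let $W$ and $V$ be independent matrices of the same class, with density
\begin{equation}
P(W)\propto\exp\Big(-\frac\beta4\tr W^2\Big).
\end{equation}
The diagonal entries have variance $2/\beta$. The off-diagonal entries are \emph{standard}, by which we mean centered real or complex Gaussians with unit mean square modulus. For $\sigma>0$ set
\begin{equation}
H=A+\sigma W,\qquad H(\lambda)=H+\lambda\sigma V .
\end{equation}
The ensemble of Ref.~\cite{TM} is the case $A=0$, $\sigma=D^{-1/2}$. That work selects states by their energy, whereas we follow the lowest level.

Almost surely $H$ has simple eigenvalues $E_1<\dots<E_D$, with unit eigenvectors $\psi_m$. Write $\Delta_m=E_m-E_1$. The FS of the ground state, the averaged state and its effective dimension are
\begin{equation}\label{eq:defs}
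g=\sigma^2\sum_{m\ge2}\frac{|\psi_m^\dagger V\psi_1|^2}{\Delta_m^2},\qquad
\rho=\E\,\psi_1\psi_1^\dagger,\qquad
\Deff=e^{S_{3/2}(\rho)}=(\tr\rho^{3/2})^{-2}.
\end{equation}
We have $1\le\Deff\le D$, with $\Deff=D$ for $A=0$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$, and $\|B\|_q=(\tr|B|^q)^{1/q}$.

\begin{theorem}\label{thm:main}
For $\beta\in\{1,2\}$, every $D\ge2$, $A$ and $\sigma>0$, and all $x>0$,
\begin{align}
\Prob\big(1+g\le x\Deff^{1/3}\big)&\le Ce^{-c/x^3},\label{eq:small}\\
\Prob\big(1+g\ge x\Deff^{1/3}\big)&\le Cx^{-(1+\beta)/2}.\label{eq:large}
\end{align}
\end{theorem}

Integrating the two tails gives Eq.~\eqref{eq:law}. For $\beta=2$ it also gives $1+\E g\asymp\Deff^{1/3}$. The added $1$ is needed because $g\to0$ as $\sigma\to0$ if the lowest level of $A$ is simple.

The effective dimension can be computed from the eigenvalues $a_1\le\dots\le a_D$ of $A$. Let $\omega_*$ be the unique number below $a_1$ for which the weights
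\begin{equation}\label{eq:p}
p_j=\frac{\sigma^2}{(a_j-\omega_*)^2}
\end{equation}
sum to one. This is the usual edge condition for the deformed semicircle law \cite{Biane}. Put
\begin{equation}
p=\sigma^2(A-\omega_*)^{-2},\qquad \delta=\Big(\sum_jp_j^{3/2}\Big)^{1/3},
\end{equation}
so that $\|p\|_{3/2}=\delta^2$.

\begin{theorem}\label{thm:rho}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:rho}
c\,p\le\rho\le C\,p,\qquad \|\rho-p\|_{3/2}\le C\delta\sqrt{p_1}.
\end{equation}
In particular, $\Deff^{1/3}=1/\|\rho\|_{3/2}\asymp\delta^{-2}$.
\end{theorem}

\section{Fidelity susceptibility for deformed Gaussian ensembles}\label{sec:proof}

We first prove Eqs.~\eqref{eq:small} and \eqref{eq:large} with $\delta^{-2}$ in place of $\Deff^{1/3}$. We then prove Theorem~\ref{thm:rho}, which completes Theorem~\ref{thm:main}.

Rescaling and rotating, we take $\sigma=1$ and $A$ diagonal, with basis vectors $\mathbf e_j$. The concave function
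\begin{equation}
\Lambda_A(s)=s-\sum_j\frac1{a_j-s},\qquad s<a_1,
\end{equation}
attains its maximum $E_*$ at $\omega_*$. The following two lemmas, proved in Appendices~\ref{app:A} and \ref{app:B}, place $E_1$ within $O(\delta)$ of $E_*$.

\begin{lemma}\label{lem:down}
For every $A$, every $\omega<a_1$ and every $\theta>0$,
\begin{equation}\label{eq:mgf}
\E\,e^{-\beta\theta E_1/2}\le\exp\Big(-\frac\beta2\int_{\omega-\theta}^{\omega}\Lambda_A(s)\,ds\Big).
\end{equation}
Consequently $\E E_1\ge\Lambda_A(\omega)$.
\end{lemma}

\begin{lemma}\label{lem:up}
For every $A$ and every $u>0$, $\Prob(E_1\ge E_*+u\delta)\le Ce^{-cu^2}$.
\end{lemma}

From now on we shift $A$ so that $\omega_*=0$. Then
\begin{equation}\label{eq:norm}
\sum_ja_j^{-1}=-E_*,\qquad\sum_ja_j^{-2}=1,\qquad\sum_ja_j^{-3}=\delta^3,\qquad a_j\ge\delta^{-1}\ge1 .
\end{equation}
We label energies below $E_*$ by a depth $L>0$:
\begin{equation}\label{eq:f}
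z_L=\Lambda_A(-L)=E_*-f(L),\qquad f(L)=\sum_j\frac{L^2}{a_j^2(a_j+L)} .
\end{equation}
The function $f$ is convex, $f(L)/L$ increases, and $f(L)/L^2$ decreases. Together with Eq.~\eqref{eq:norm}, this gives
\begin{gather}
tf(L)\le f(tL)\le t^2f(L)\quad(t\ge1),\qquad f'(L)\le 2f(L)/L,\label{eq:f1}\\
f(L)\le\min(L,L^2\delta^3),\qquad f(L)/L\ge\delta^2/2\quad(L\ge1/\delta).\label{eq:f2}
\end{gather}

We record one consequence of Lemma~\ref{lem:down}. Suppose that $A'$ is diagonal, with $0<a_j'\le a_j$ and $\sum_j(1/a_j'-1/a_j)\le\delta$. Then $\Lambda_{A'}\ge\Lambda_A-\delta\ge E_*-2\delta$ on $[-1/\delta,0]$. Taking $\omega=0$ and $\theta=1/\delta$ and using Markov's inequality, we obtain
\begin{equation}\label{eq:stable}
\Prob\big(E_1(A'+W)\le E_*-u\delta\big)\le e^{-\beta(u-2)/2}.
\end{equation}
This applies in particular to $A'=A$.

\subsection{A probe level}

Let $\mathbf w$ be a vector of independent standard Gaussians, independent of $H$. Its components $w_m=\psi_m^\dagger\mathbf w$ are again independent standard Gaussians, independent of $H$. Define
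\begin{equation}
F(z)=z+\sum_{m\ge1}\frac{|w_m|^2}{E_m-z},\qquad F_0(z)=F(z)-\frac{|w_1|^2}{E_1-z}.
\end{equation}
These functions are increasing and convex for $z<E_1$ and $z<E_2$, respectively. Given $H$, the elements $\psi_m^\dagger V\psi_1$ with $m\ge2$ have the same law as the $w_m$. We may therefore identify
\begin{equation}\label{eq:slope}
1+g=F_0'(E_1).
\end{equation}
Functions like $F$ are familiar from the study of spiked matrices at the edge \cite{BGS}. Here we bound $F$ by applying the two lemmas in dimension $D+1$.

\begin{lemma}\label{lem:probe}
For $L\ge1/\delta$, outside an event of probability at most $Ce^{-cLf(L)}$,
\begin{equation}
z_L<E_1\qquad\text{and}\qquad-3L\le F(z_L)\le-L/4 .
\end{equation}
\end{lemma}

\begin{proof}
For $h>0$ consider
\begin{equation}
\tilde H=\begin{pmatrix}-h+W_{00}&\mathbf w^\dagger\\ \mathbf w&H\end{pmatrix},
\end{equation}
where $W_{00}$ is an independent real Gaussian of variance $2/\beta$. This is our ensemble for $\tilde A={\rm diag}(-h,A)$, and we mark its quantities with a tilde. Interlacing gives $\tilde E_1\le E_1$. For $z<E_1$, the Schur complement shows that $\tilde E_1>z$ if and only if $F(z)<-h+W_{00}$. Since $L^2\ge Lf(L)$, we may discard the event $|W_{00}|>L/12$.

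First take $h=L/3$. For $s\in[-L,-2L/3]$ we have
\[
\Lambda_{\tilde A}(s)=\Lambda_A(s)-\frac1{|s|-h}\ge E_*-\frac{|s|f(L)}L-\frac3L .
\]
Lemma~\ref{lem:down}, applied on this interval, and Markov's inequality give
\[
\Prob(\tilde E_1\le z_L)\le\exp\Big[\frac\beta2\Big(-\frac{Lf(L)}3+\frac{5Lf(L)}{18}+1\Big)\Big]\le Ce^{-cLf(L)} .
\]
Outside this event, $z_L<E_1$ and $F(z_L)\le-L/3+L/12=-L/4$.

Next take $h=2L$. Then $\tilde E_*\le\Lambda_A(-2L)\le z_L-f(L)$. The maximizer of $\Lambda_{\tilde A}$ is $-2L-b$, where $b>0$ solves $b^{-2}=f'(2L+b)$. It follows that $\tilde\delta^3\le b^{-3}+\delta^3$. If $b\ge L$, then $b^{-2}\le\delta^2$. If $b<L$, then $b^{-2}\le f'(3L)\le6f(L)/L$. In both cases Eq.~\eqref{eq:f2} gives $\tilde\delta^2\le Cf(L)/L$. By Lemma~\ref{lem:up},
\[
\Prob(\tilde E_1\ge z_L)\le Ce^{-cf(L)^2/\tilde\delta^2}\le Ce^{-cLf(L)} .
\]
When $\tilde E_1<z_L<E_1$ we have $F(z_L)\ge-2L+W_{00}\ge-3L$.
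\end{proof}

\subsection{Small susceptibilities}

Let $L\ge1/\delta$. Apply Lemma~\ref{lem:probe} at the depths $L$, $2L$ and $32L$, and discard the event $|w_1|^2>Lf(L)$. Outside an event of probability at most $Ce^{-cLf(L)}$, we find
\begin{equation}\label{eq:F0}
E_1-z_{2L}\ge f(L),\qquad F_0(z_{2L})\ge-7L,\qquad F_0(z_{32L})\le-8L .
\end{equation}
By convexity, the derivative in Eq.~\eqref{eq:slope} is at least the slope of the chord between $z_{32L}$ and $z_{2L}$. These points are at most $f(32L)\le1024f(L)$ apart, so
\begin{equation}
1+g\ge\frac{L}{1024\,f(L)} .
\end{equation}
Given $K\ge1$, choose $L$ such that $Lf(L)=K^3$. Equation~\eqref{eq:f2} implies $L\ge K/\delta$, and hence $L/f(L)=L^2/K^3\ge1/(K\delta^2)$. Therefore
\begin{equation}
\Prob\Big(\delta^2(1+g)<\frac1{1024K}\Big)\le Ce^{-cK^3}.
\end{equation}
This proves Eq.~\eqref{eq:small} on the scale $\delta^{-2}$ for small $x$. The remaining values of $x$ are covered by enlarging $C$.

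\subsection{Large susceptibilities}

A large FS can come from many levels lying near $E_1$, or from one very small gap. We bound the first effect with the probe.

Given $u\ge1$, choose $L$ such that $f(L)=u\delta$. Then $L\ge1/\delta$ and $Lf(L)\ge u$. Put $\zeta=E_*-4u\delta$, so that $\zeta\le z_{2L}$. By Lemma~\ref{lem:probe} and convexity, outside an event of probability at most $Ce^{-cu}$,
\[
F'(\zeta)\le\frac{F(z_L)-F(z_{2L})}{z_L-z_{2L}}\le\frac{6L}{f(L)} .
\]
Given $H$, the variable $F'(\zeta)-1$ has mean $\tr(H-\zeta)^{-2}$, and its second moment is at most three times the squared mean. By the Paley--Zygmund inequality, it exceeds half its mean with conditional probability at least $1/12$. Thus $\Prob(\tr(H-\zeta)^{-2}>12L/f(L))\le12\,\Prob(F'(\zeta)>6L/f(L))$. Combining this with Lemma~\ref{lem:up} and Eq.~\eqref{eq:stable}, we obtain
\begin{equation}\label{eq:good}
|E_1-E_*|\le u\delta,\qquad\tr(H-\zeta)^{-2}\le\frac{12L}{f(L)}\le\frac{24}{\delta^2},
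\end{equation}
outside an event of probability at most $Ce^{-cu}$.

Introduce the smoothed number of low-lying levels,
\begin{equation}
T=\sum_{m\ge1}\frac{\delta^2}{(\Delta_m+\delta)^2}\ge1 .
\end{equation}
On the event \eqref{eq:good} we have $0<E_m-\zeta\le5u(\Delta_m+\delta)$. Hence
\begin{equation}\label{eq:T}
\Prob(T>600u^2)\le Ce^{-cu}.
\end{equation}
The second effect is bounded by level repulsion, in a form proved in Appendix~\ref{app:C}.

\begin{lemma}\label{lem:gap}
For every integer $N\ge1$ and every $\varepsilon>0$,
\begin{equation}
\Prob(\Delta_2\le\varepsilon\delta,\ N\le T<2N)\le CN^{10}\varepsilon^{1+\beta}\,\Prob(T\ge N/4).
\end{equation}
\end{lemma}

Put $R=(1+\delta/\Delta_2)^2T$, and split the event $R>x$ according to $N\le T<2N$, with $N=1,2,4,\dots$ If $x\ge18N$, the event forces $\Delta_2\le3\delta\sqrt{N/x}$ and we use Lemma~\ref{lem:gap}. If $x<18N$, we bound its probability by $\Prob(T\ge N)$. Together with Eq.~\eqref{eq:T}, this gives
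\begin{equation}
\Prob(R>x)\le Cx^{-(1+\beta)/2}\sum_NN^{12}\,\Prob(T\ge N/4)\le Cx^{-(1+\beta)/2}.
\end{equation}
Now $\delta^2g\le RX$, where $X$ is a convex combination of the $|w_m|^2$ with weights determined by $H$. Since $\E(X^2|H)\le3$ and $(1+\beta)/2<2$,
\begin{equation}
\Prob(\delta^2g>x)\le\E\min(1,3R^2/x^2)\le Cx^{-(1+\beta)/2}.
\end{equation}
As $\delta\le1$, this proves Eq.~\eqref{eq:large} on the scale $\delta^{-2}$.

\subsection{The averaged state}

The law of $H$ is invariant under sign changes of the basis vectors, so $\rho$ is diagonal. Fix $j$ and delete the $j$th row and column of $H$. The eigenvalues of the minor satisfy $E_m\le\mu_m\le E_{m+1}$, almost surely with strict inequalities. In the eigenbasis of the minor, the deleted column has independent standard components $v_m$, independent of the minor. Put
\[
F_j(z)=z+\sum_{m=1}^{D-1}\frac{|v_m|^2}{\mu_m-z},\qquad G(z)=(H-z)^{-1}.
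\]
The Schur complement gives
\begin{equation}\label{eq:schur}
G_{jj}(z)=\frac1{H_{jj}-F_j(z)},\qquad F_j(E_1)=H_{jj},\qquad|\psi_1(j)|^2=\frac1{F_j'(E_1)} .
\end{equation}

\emph{Upper bound.} Work on the event \eqref{eq:good}. Differentiating the first identity in Eq.~\eqref{eq:schur}, we get
\begin{equation}\label{eq:upper}
|\psi_1(j)|^2\le(E_1-\zeta)^2G_{jj}'(\zeta)\le25u^2\delta^2\,G_{jj}(\zeta)^2F_j'(\zeta).
\end{equation}
We can write $F_j'(\zeta)=1+X_j\sum_m(\mu_m-\zeta)^{-2}$, where $X_j$ is a convex combination of the $|v_m|^2$ with weights determined by the minor. Jensen's inequality gives $\E e^{X_j/4}\le\sqrt2$. If $X_j\le u$, then interlacing and Eq.~\eqref{eq:good} give $F_j'(\zeta)\le25u/\delta^2$.

Halving the single entry $a_j$ is allowed in Eq.~\eqref{eq:stable}. Hence $H-\frac12a_j\mathbf e_j\mathbf e_j^\dagger>\zeta$ outside an event of probability at most $Ce^{-cu}$, and this inequality implies $0<G_{jj}(\zeta)<2/a_j$. Equation~\eqref{eq:upper} now yields
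\[
\Prob\big(|\psi_1(j)|^2>2500u^3p_j\big)\le Ce^{-cu},\qquad u\ge1 .
\]
Integration gives $\rho_{jj}\le Cp_j$.

\emph{Lower bound.} For $z<E_1$ put $\ell=E_1-z$ and $J=F_j(E_1)-F_j(z)$. Comparing term by term,
\[
F_j'(E_1)\le\frac J\ell\,\frac{\mu_1-z}{\mu_1-E_1}=\frac J\ell+\frac J{\mu_1-E_1},
\qquad
J\ge|v_1|^2\Big(\frac1{\mu_1-E_1}-\frac1\ell\Big).
\]
Eliminating $\mu_1-E_1$ gives
\begin{equation}\label{eq:J}
F_j'(E_1)\le\frac{2J}\ell+\frac{J^2}{|v_1|^2}.
\end{equation}
Take $z=z_{2L}$ with $L=K/\delta$ and $K\ge2$. By Eq.~\eqref{eq:f2}, $f(L)\ge\delta$ and $Lf(L)\ge K^2/2$. We can therefore fix an absolute $K$ for which Eq.~\eqref{eq:F0} holds with probability at least $0.9$. On that event $\ell\ge\delta$, and interlacing gives
\[
z+\sum_{m=1}^{D-1}\frac{|w_{m+1}|^2}{\mu_m-z}\ge F_0(z)\ge-7K/\delta .
\]
The left side has the same law as $F_j(z)$. Hence $F_j(z)\ge-7K/\delta$ with probability at least $0.9$.

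Each of the events $W_{jj}\le C$ and $|v_1|^2\ge c$ also has probability at least $0.9$, for suitable constants. With probability at least $0.6$ all four events occur. Since $a_j\ge1/\delta\ge1$, we then have $J=H_{jj}-F_j(z)\le Ca_j$ and $1/\ell\le a_j$. Equations~\eqref{eq:schur} and \eqref{eq:J} give $|\psi_1(j)|^2\ge cp_j$, and so $\rho_{jj}\ge cp_j$.

\emph{Norm estimate.} Let $B={\rm diag}(b_j)$ be real with $\|B\|_3=a_1/2$. The variational principle and Lemma~\ref{lem:down} give
\[
\E E_1+\tr\rho B\ge\E E_1(H+B)\ge-\sum_j\frac1{a_j+b_j}\ge E_*+\tr pB-2\sum_j\frac{b_j^2}{a_j^3}.
\]
By H\"older's inequality the last sum is at most $a_1^{-2}\|B\|_3^2\,\delta=\delta/4$. Lemma~\ref{lem:up} gives $\E E_1\le E_*+C\delta$. Thus $\tr(p-\rho)B\le C\delta$. Maximizing over $B$ yields $\|p-\rho\|_{3/2}\le C\delta/a_1=C\delta\sqrt{p_1}$. This completes the proofs of Theorems~\ref{thm:main} and \ref{thm:rho}.

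\section{Examples and limiting cases}\label{sec:ex}

In this section, saying that $1+g$ has a given order refers to the scale in Eqs.~\eqref{eq:small} and \eqref{eq:large}. Constants may now depend on the exponents that define an example.

\subsection{Airy edges and optimality of the tails}

At an Airy edge with no dominant weight, replacing $D$ by $\Deff$ introduces no further constant. Let $\alpha_1<\alpha_2<\dots$ be the limit in law of the rescaled levels $D^{2/3}(E_m+2)$ for $A=0$, $\sigma=D^{-1/2}$.

\begin{corollary}\label{cor:airy}
Consider a sequence of models with fixed $\beta$ and $p_1/\delta^2\to0$. Assume that $(\Delta_m/(\sigma\delta))_{m\ge2}$ converges to $(\alpha_m-\alpha_1)_{m\ge2}$ in finite-dimensional distributions. Then
\begin{equation}
\frac g{\Deff^{1/3}}\longrightarrow\sum_{m\ge2}\frac{|w_m|^2}{(\alpha_m-\alpha_1)^2}
\end{equation}
in distribution, where the $w_m$ are independent standard Gaussians, independent of the $\alpha_m$. This is also the limit of $g/D^{1/3}$ for $A=0$.
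\end{corollary}

The assumption on the gaps is edge universality, which we do not prove here. See Refs.~\cite{CP,LS1} for regular edges.

\begin{proof}
By Eq.~\eqref{eq:rho}, $\delta^2\Deff^{1/3}\to1$. Use the normalization of Sec.~\ref{sec:proof} and fix $u\ge1$. Since $\delta a_1\to\infty$, Eq.~\eqref{eq:f} shows that the solution of $f(L)=u\delta$ satisfies $L\delta\to\sqrt u$. Far enough along the sequence, Eq.~\eqref{eq:good} therefore gives $\delta^2\tr(H-\zeta)^{-2}\le13/\sqrt u$.

On that event, levels with $\Delta_m\ge u\delta$ satisfy $E_m-\zeta\le6\Delta_m$. Their contribution to $\delta^2g$ thus has conditional mean at most $C/\sqrt u$. The other levels number at most $(1+u)^2T\le Cu^4$. So the sum defining $\delta^2g$ can be truncated at a fixed index with an error that is arbitrarily small in probability. The truncated sums converge by assumption, and the limiting series is finite by Eq.~\eqref{eq:large}.
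\end{proof}

The case $A=0$, $\sigma=1$ also shows that the exponents in Theorem~\ref{thm:main} are optimal. For $D=2$, the squared gap is a multiple of a $\chi^2$ variable with $1+\beta$ degrees of freedom, so $\Prob(g>x)$ has exact order $x^{-(1+\beta)/2}$ for large $x$.

For large $D$, suppose that $W_{11}\le-5\sqrt D$, that the complementary minor has norm at most $3\sqrt D$, and that $|\mathbf w|^2\le4D$. These independent events have joint probability at least $e^{-CD}$. They imply $\Delta_2\ge2\sqrt D$ and $g\le1$. At $x=2D^{-1/3}$, the left side of Eq.~\eqref{eq:small} is thus at least $e^{-C/x^3}$.

\subsection{Page-entangled states of small susceptibility}

Every positive probability vector arises in Eq.~\eqref{eq:p}, by taking $a_j=\sigma p_j^{-1/2}$. Choose $p_1\ge1/D$ and make the other weights equal. Up to a shift $A$ then has rank at most one, and
\begin{equation}\label{eq:rankone}
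\Deff^{1/3}\asymp\min\big(1/p_1,\,D^{1/3}\big).
\end{equation}
By symmetry, the part of $\psi_1$ orthogonal to $\mathbf e_1$ has a uniformly random direction. By Theorem~\ref{thm:rho}, $\E|\psi_1(1)|^2\le Cp_1$. Hence $\psi_1$ can be coupled to a uniformly random unit vector at mean square distance $O(p_1)$.

Take $p_1=(\ln D)^{-3}$. For any fixed bipartition, Fannes' inequality \cite{Fannes} shows that the mean entanglement entropy differs from the Page value \cite{Page} by $o(1)$. In any fixed basis (real for $\beta=1$), the empirical distribution of the rescaled intensities tends to the Porter--Thomas law. Yet $g$ has order $(\ln D)^3$. These two diagnostics of chaos therefore do not fix the rigidity, even among ground states.

The same family singles out the index $3/2$. For $q<3/2$, take $p_1=D^{-\eta}$ with $\max(0,1-1/q)<\eta<1/3$. Then $S_q(\rho)=\ln D+O(1)$, as for $A=0$, but $g$ has order $D^\eta$. (For $q\le1$ this uses the monotonicity of $S_q$ in $q$.) For $q>3/2$, take $p_1=D^{-1/3}$. Then $g$ has order $D^{1/3}$, but $S_q(\rho)$ agrees up to $O(1)$ with that of pure noise in the much smaller dimension $D^{q/(3q-3)}$. So for no other $q>0$ does $S_q(\rho)$ determine the order of $1+g$.

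\subsection{Fractal and critical ground states}

Consider the Rosenzweig--Porter model with equally spaced diagonal, $a_j=j/D$ and $\sigma^2=D^{-\gamma}$, in the fractal range $1<\gamma<2$ \cite{Kravtsov}. Here $p_j=k/(j+y)^2$ with $k=D^{2-\gamma}$, and normalization gives $y/k\to1$. Thus $\Deff\asymp k$, and the ground-state FS has order $D^{(2-\gamma)/3}$.

Next let $a_j=(j/D)^{1/(1+\nu)}$ with $\nu>1$, so that the density of levels of $A$ vanishes at the edge with exponent $\nu$. For independent diagonal entries with such a density, Lee and Schnelli \cite{LS2} found a transition between delocalized and partially localized extreme states. We tune the noise to the corresponding threshold, $\sigma^{-2}=\sum_ja_j^{-2}$. Then $\omega_*=0$ and $p_j\propto j^{-2/(1+\nu)}$, so $1+g$ has order
\begin{equation}
\frac{\sum_jj^{-2/(1+\nu)}}{\big(\sum_jj^{-3/(1+\nu)}\big)^{2/3}}\asymp
\begin{cases}
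D^{(\nu-1)/(\nu+1)},&1<\nu<2,\\
D^{1/3}(\ln D)^{-2/3},&\nu=2,\\
D^{1/3},&\nu>2 .
\end{cases}
\end{equation}

\section{Conclusion}\label{sec:concl}

For any Hamiltonian with added GOE or GUE noise, perturbed by an independent copy of that noise, the ground-state quantity $1+g$ is of order $e^{S_{3/2}(\rho)/3}$. Since $\Deff\le D$, the scale $D^{1/3}$ of Refs.~\cite{Altland,TM} is the largest that a ground state in this class can have. Reducing $1+g$ by a factor $r$ costs $3\ln r+O(1)$ in R\'enyi entropy, whatever deterministic Hamiltonian is used to achieve it. This cost can be invisible in the entanglement entropy.

The law is specific to the ground state: bulk states of pure noise have $\Deff=D$ and an FS of order $D$. Our proofs use both the variational characterization of the lowest level and the Gaussian form of the noise. We leave open whether $\Deff^{1/3}$ remains a lower bound for the order of $1+g$ at every excited level, and whether the law holds for non-Gaussian noise.

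\appendix

\section{Proof of Lemma~\ref{lem:down}}\label{app:A}

We use Slepian's inequality \cite{Slepian}. Let $X$ and $Y$ be continuous centered Gaussian processes on a compact set, with equal variances and $\E X_{\mathbf x}X_{\mathbf y}\ge\E Y_{\mathbf x}Y_{\mathbf y}$. Then $\max(X+h)$ is stochastically smaller than $\max(Y+h)$ for every continuous deterministic function $h$. Comparing a Gaussian quadratic form with a linear one is a classical device. Its exponential-moment version is used in Ref.~\cite{Stojnic}, and a version for deformed ensembles in Ref.~\cite{CY}.

On the unit sphere take
\[
X_{\mathbf x}=-\mathbf x^\dagger W\mathbf x+\sqrt{2/\beta}\,\xi_0,\qquad Y_{\mathbf x}=2\,{\rm Re}\,\boldsymbol\xi^\dagger\mathbf x .
\]
Here $\xi_0$ is an independent real standard Gaussian, and $\boldsymbol\xi$ has independent standard entries. With $r=\mathbf x^\dagger\mathbf y$, the covariances are $\frac2\beta(|r|^2+1)$ and $\frac4\beta{\rm Re}\,r$. Their difference is $\frac2\beta|1-r|^2$, so Slepian's inequality applies with $h=-\mathbf x^\dagger A\mathbf x$. Thus $-E_1+\sqrt{2/\beta}\,\xi_0$ is stochastically smaller than
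\[
\max_{|\mathbf x|=1}\big(Y_{\mathbf x}-\mathbf x^\dagger A\mathbf x\big)\le-s+\sum_j\frac{|\xi_j|^2}{a_j-s},\qquad s<a_1,
\]
where we completed the square.

Choose $s=\omega-\theta$ and take exponential moments with parameter $\beta\theta/2$. Since $\E e^{\beta\theta|\xi_j|^2/(2b)}=(1-\theta/b)^{-\beta/2}$ for $b>\theta$ and $j\ge1$,
\[
e^{\beta\theta^2/4}\,\E e^{-\beta\theta E_1/2}\le e^{\beta\theta(\theta-\omega)/2}\prod_j\Big(1+\frac\theta{a_j-\omega}\Big)^{\beta/2}.
\]
This is Eq.~\eqref{eq:mgf}. Jensen's inequality and the limit $\theta\to0$ give $\E E_1\ge\Lambda_A(\omega)$.

\section{Proof of Lemma~\ref{lem:up}}\label{app:B}

The statement is invariant under shifts of $A$, so we assume Eq.~\eqref{eq:norm}. Put $M=A^{-1}$ and $\langle B\rangle=\psi_1^\dagger B\psi_1$.

We first bound $\langle M\rangle$. The matrix $A'=A-M/(2\delta^2)$ has $a_j'\ge a_j/2$ and $\sum_j(1/a_j'-1/a_j)\le\delta^{-2}\sum_ja_j^{-3}=\delta$. By Eq.~\eqref{eq:stable}, which relies only on Lemma~\ref{lem:down}, the variable $Z=\max(0,E_*-E_1(A'+W))/\delta$ has $\E Z\le C$. Using $\psi_1$ as a trial state for $A'+W$, and the bound $0<M\le\delta$, we obtain
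\begin{equation}\label{eq:M}
\langle M\rangle\le2\delta^2(E_1-E_*+Z\delta),\qquad\langle M^2\rangle\le\delta\langle M\rangle .
\end{equation}

Next we derive a loop equation. Fix $u\ge1$ and $z=E_*+u\delta$. On the event $E_1>z$ put $G=(H-z)^{-1}$ and $y=z+\tr G$. Then $(W+\tr G)G=1-(A-y)G$. Multiply on the left by $M+yM^2$ and take the trace. Since $(M+yM^2)(A-y)=1-y^2M^2$, Eq.~\eqref{eq:norm} gives
\begin{equation}\label{eq:loop}
\tr\big[(M+yM^2)(W+\tr G)G\big]=z-E_*+y^2\tr M^2G .
\end{equation}

Let $\phi$ be a smooth function that vanishes below $z+u\delta$, equals one above $z+2u\delta$, and satisfies $0\le\phi'\le2/(u\delta)$. We evaluate it at $E_1$. The resolvent is bounded on its support and $E_1$ is Lipschitz in $W$, so Gaussian integration by parts is justified.

Put $\kappa=2/\beta-1\in\{0,1\}$. For a fixed self-adjoint $Q$ of the given class, $\E\,WQW=\tr Q+\kappa Q$ and $\E\,W\tr(QW)=\frac2\beta Q$. Hence, for fixed diagonal $B$ and $\Psi\in\{\phi^2,y\phi^2\}$,
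\[
\E\,\Psi\tr\big[B(W+\tr G)G\big]=\E\Big[\frac2\beta\tr(B\,\nabla\Psi\,G)-\kappa\Psi\tr BG^2\Big].
\]
Here $\nabla$ is the gradient in $H$ for the trace inner product, so $\nabla E_1=\psi_1\psi_1^\dagger$ and $\nabla y=-G^2$. Apply this with $(B,\Psi)=(M,\phi^2)$ and $(M^2,y\phi^2)$, and add. Equation~\eqref{eq:loop} becomes
\begin{equation}
\E\,\phi^2\Big\{z-E_*+\kappa\tr MG^2+\tr\Big[M^2G\Big(y^2+\kappa yG+\frac2\beta G^2\Big)\Big]\Big\}
=\frac4\beta\,\E\,\phi\phi'\,\frac{\langle M\rangle+y\langle M^2\rangle}{E_1-z}.
\end{equation}

On the left, $\tr MG^2\ge0$ and $y^2+\kappa yG+\frac2\beta G^2\ge y^2/2$. Since $G>0$, the last trace is at least $y^2\langle M^2\rangle/[2(E_1-z)]$. On the right we use $4|y|\phi\phi'\le y^2\phi^2/2+8\phi'^2$. The terms containing $y$ cancel, leaving
\[
u\delta\,\E\phi^2\le\E\,\frac{4\phi\phi'\langle M\rangle+8\phi'^2\langle M^2\rangle}{E_1-z}.
\]
Where $\phi'\ne0$ we have $E_1-z\ge u\delta$, and Eq.~\eqref{eq:M} gives $\langle M\rangle\le2\delta^3(3u+Z)$. The right side is therefore at most $C\delta/u$, and
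\begin{equation}\label{eq:poly}
\Prob(E_1\ge E_*+3u\delta)\le C/u^2 .
\end{equation}

We upgrade this to a Gaussian tail by the argument of Paouris and Valettas \cite{PV}. Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality \cite{Ehrhard} states that $\Phi^{-1}$ of the Gaussian measure of a convex set is concave under Minkowski combinations of convex sets. Since $E_1$ is a concave function of $W$, the function
\[
u\mapsto\Phi^{-1}\big(\Prob(E_1\ge E_*+u\delta)\big)
\]
is concave. By Eqs.~\eqref{eq:stable} and \eqref{eq:poly}, there is an absolute $u_0$ such that it is at least $1$ at $-u_0$ and at most $0$ at $u_0$. For $u\ge u_0$ it is thus at most $-(u-u_0)/(2u_0)$, which proves the lemma.

\section{Proof of Lemma~\ref{lem:gap}}\label{app:C}

The ordered eigenvalues $\mathbf E=(E_1,\dots,E_D)$ have density
\begin{equation}
\mathcal P(\mathbf E)\propto\prod_{m<n}(E_n-E_m)^\beta\,e^{-\frac\beta4\sum_mE_m^2}\,I(\mathbf E),\qquad
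I(\mathbf E)=\int dU\,e^{\frac\beta2\tr[AU{\rm diag}(\mathbf E)U^\dagger]},
\end{equation}
where $dU$ is Haar measure on the orthogonal or unitary group. We need only that $I$ is convex and symmetric. For $k\ge2$ and $s>0$, let $\tau_{k,s}$ be the translation that lowers $E_1$ by $s$ and raises $E_k$ by $s$. The point $\mathbf E$ is a convex combination of $\tau_{k,s}\mathbf E$ and its image under the exchange of coordinates $1$ and $k$. Hence $I(\tau_{k,s}\mathbf E)\ge I(\mathbf E)$ for every $A$.

Put $s_0=10^{-4}\delta/N^3$ and $d=\delta/(16N)$. We may assume $\varepsilon\delta\le s_0$, since otherwise the lemma is trivial. On the event in the lemma, let $k\ge2$ be the first index with $E_{k+1}-E_k\ge d$, where $E_{D+1}=\infty$. Denote by $\mathcal B_k$ the part of the event with a given $k$.

For $2\le m\le k$ we have $\Delta_m\le\delta/2+(m-2)d$. As $T<2N$, fewer than $8N$ levels have $\Delta_m\le\delta$. It follows that $k<8N$ and $\Delta_k\le\delta$. For $m>k$ we then have $\Delta_m+\delta\le33N(E_m-E_k)$, and so
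\begin{equation}\label{eq:far}
\sum_{m>k}(E_m-E_k)^{-2}\le2178\,N^3/\delta^2 .
\end{equation}

For $s\le s_0$ the translation preserves the ordering on $\mathcal B_k$. It changes the remaining factors of $\mathcal P$ as follows.

(i) For $m>k$, the product $(E_m-E_1)(E_m-E_k)$ decreases by $s(\Delta_k+s)\le2s\delta$. By Eq.~\eqref{eq:far}, the product of these factors over all $m>k$ keeps at least half its value.

(ii) The sum $\sum_mE_m^2$ increases by $2s(\Delta_k+s)\le1$, since $\delta\le1$.

(iii) No difference among the first $k$ levels decreases, and $E_2-E_1$ grows from at most $\varepsilon\delta$ to at least $s$.

Therefore
\[
\mathcal P(\tau_{k,s}\mathbf E)\ge c\Big(\frac s{\varepsilon\delta}\Big)^\beta\mathcal P(\mathbf E)\qquad\text{on }\mathcal B_k .
\]
Each $\Delta_m$ grows by at most $2s\le\delta$, so $T\ge N/4$ on the image.

Now take $s=i\varepsilon\delta$ with $1\le i\le n=\lfloor s_0/(\varepsilon\delta)\rfloor$. For fixed $k$ the images of $\mathcal B_k$ are disjoint, because their first gaps lie in disjoint intervals. Translations preserve volume, so
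\[
c\,\Prob(\mathcal B_k)\sum_{i=1}^ni^\beta\le\Prob(T\ge N/4).
\]
This gives $\Prob(\mathcal B_k)\le C(N^3\varepsilon)^{1+\beta}\,\Prob(T\ge N/4)$. Summing over $k<8N$ and using $3(1+\beta)+1\le10$ proves the lemma.

\end{document}
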